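\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\SO}{\mathsf{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\title{One Likelihood Sweep Attains the Resolution Limit of\\ Multi-Reference Alignment and Cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of a molecule imaged by cryo-electron microscopy (cryo-EM) decays under a Gaussian envelope. With known orientations, resolving frequency $q$ therefore takes about $e^{Bq^2}$ images, where $B$ is the B-factor. We determine what unknown orientations add to this cost, in the spherical-shell model of cryo-EM and in multi-reference alignment over $\SO(2)$ and $\SO(3)$. At every fixed noise level, they multiply the number of images by $\exp((2+o(1))q\sqrt{B\log q})$, and so leave the B-factor unchanged. The limit is attained by one sweep of closed-form frequency marching updates, started from a seed of fixed size. At high frequency the sweep attains the Cram\'er--Rao bound with constant one. Near the resolution limit it is asymptotically sufficient, so no further likelihood refinement can extract more information. In contrast, moments of order at most $m$ inflate the B-factor by at least $m/(m-1)$. For envelopes $e^{-Bq^\alpha}$, unknown orientations preserve the leading exponent if and only if $\alpha>1$.
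\end{abstract}

\section{Introduction}
\label{sec:intro}

In multi-reference alignment (MRA), a signal must be recovered from noisy copies whose rotations are unknown. In single-particle cryo-EM, each rotated copy is also projected to a plane. The basic quantitative question is how many observations are needed to reach a given resolution. Practitioners answer it with the law of Rosenthal and Henderson~\cite{RH}; see also~\cite{SS}. The power at frequency $q$ decays like $e^{-Bq^2}$, and hence the logarithm of the number of particles grows like $Bq^2$.\footnote{We absorb the units of frequency and the conventional numerical factor into $B$.} This calculation treats the orientations as known. Errors in their estimates are commonly described by a further envelope~\cite{Jensen}, and they have been proposed as a major contributor to the observed B-factor~\cite{Henderson}. It is natural to ask how much of that loss is forced by the data.

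The mathematical theory has mostly studied a different limit, in which the bandlimit is fixed and the noise level $\sigma$ diverges. There, generic signals require on the order of $\sigma^6$ observations~\cite{Perry,Orbit}, and the likelihood is governed by low-order moments~\cite{Fan}. Three moments determine a generic cryo-EM volume under a condition on the shells~\cite{MoM}, and suitably weighted moments match the maximum likelihood estimator (MLE) to first order~\cite{GMoM}. The constants in these results depend on the bandlimit, so they do not give a resolution law. Dou, Fan and Zhou~\cite{DFZ} obtained minimax rates with a growing bandlimit, up to constants, for $\SO(2)$ and spectra that are flat or decay as a slow power.

Our starting point is the fast approximate MLE of Kreymer, Balanov and Bendory~\cite{KBB}. They compute the posterior of each rotation from the bands already recovered, and expand the likelihood to first order in the next band. This gives a closed-form marching update, which they prove consistent at a fixed bandlimit as $\sigma\to\infty$ with $n/\sigma^6\to\infty$. In that limit the update reduces to the bispectrum. They propose the method as a fast substitute or initializer for expectation-maximization (EM), and leave its extension to cryo-EM open.

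We observe that this expansion does not need large noise. It needs only the \emph{new band} to be weak, and the envelope makes it so. We recast the update as a linear regression, which applies equally with a projection, and prove three results. They hold for $\SO(2)$, $\SO(3)$ and cryo-EM, at every fixed $\sigma>0$.

First, one sweep is optimal at high frequency, including the constant (Theorem~\ref{thm:optimal}). Its error in band $q$ is asymptotically Gaussian, with the Cram\'er--Rao covariance of an oracle who knows all other bands. Near the resolution limit, its output is asymptotically sufficient for that band. Second, we find the price of the unknown rotations (Theorem~\ref{thm:price}). For a random signal with a Gaussian envelope, the number $N_q$ of observations needed to resolve band $q$ satisfies
\begin{equation}
\label{eq:headline}
\log N_q=Bq^2+(2+o(1))\,q\sqrt{B\log q},
\end{equation}
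compared with $Bq^2+O(\log q)$ for known rotations. Neither term depends on $\sigma$. The Rosenthal--Henderson law thus holds with its original B-factor even when no single image can be aligned. Third, moments of bounded order do not reach this limit (Theorem~\ref{thm:moments}). For example, the bispectrum replaces $B$ by at least $3B/2$.

Several ingredients have precedents. Radial frequency marching for cryo-EM, with hard assignment of the orientations, is due to Barnett et al.~\cite{Barnett}. Withholding high frequencies from the alignment is a known protection against the fitting of noise~\cite{Grigorieff,SC}. Replacing an unobserved regressor by its conditional mean is called regression calibration~\cite{Carroll}. Our lower bounds use the moment expansion of the $\chi^2$-divergence, as in~\cite{BNR}. To our knowledge, the optimality theorem, the law~\eqref{eq:headline} and the separation from moments are new, even over $\SO(2)$. The proofs are in the appendices, and Section~\ref{sec:discussion} discusses the scope of the model.

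\section{Fast MLE algorithm for signals with a decaying spectrum}

We first put the three problems in a common form. We then derive the marching update, state its optimality, and bound its running time.

\subsection{Statistical model}

A signal is a sequence of bands $F=(F_q)_{q\ge1}$, with $F_q$ in a real Euclidean space $V_q$. We observe
\begin{equation}
\label{eq:model}
Y_{j,q}=A_q(g_j)F_q+\sigma Z_{j,q},\qquad j=1,\ldots,n,\quad q\ge1.
\end{equation}
The rotations $g_j$ are Haar distributed on $G$, the $Z_{j,q}$ are standard Gaussian vectors, and all are independent. The noise level $\sigma>0$ is known and fixed. Let $\cH_\ell$ be the space of real spherical harmonics of degree $\ell$, and fix an integer $R\ge1$. The circle, the sphere and the group carry their uniform probability measures. We consider three models.
\begin{itemize}
\item[(M1)] \emph{MRA over $G=\SO(2)$.} Here $V_q=\CC\cong\R^2$ and $A_q(\theta)F_q=e^{-iq\theta}F_q$.
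\item[(M2)] \emph{MRA over $G=\SO(3)$.} Here $V_q=\cH_q^R$ and $A_q(g)F_q=F_q\circ g$.
\item[(M3)] \emph{Cryo-EM}, with $G=\SO(3)$. Here $V_q=(\cH_0\oplus\cdots\oplus\cH_q)^R$, and $A_q(g)F_q$ is the restriction of $F_q\circ g$ to the equator, an $R$-tuple of trigonometric polynomials of degree at most $q$.
\end{itemize}
The first two are the models of~\cite{KBB}, without a bandlimit and without the invariant band $q=0$. In the third, $F_q$ consists of $R$ concentric shells of the Hartley transform of the volume, and~\eqref{eq:model} is the Fourier slice theorem. The angular bandwidth grows linearly with the radius, as in~\cite{Barnett}. The value $R=1$ is allowed throughout. In all cases,
\begin{equation}
\label{eq:basic}
\E\,A_q(g)^\top A_q(g)=I,\qquad \|A_q(g)\|\le q+1,\qquad d_q:=\dim V_q=O(q^2).
\end{equation}
We write $V_q^{\rm top}$ for the part of pure degree $q$. It is $V_q$ in (M1) and (M2), and $\cH_q^R$ in (M3).

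The \emph{seed} is $F_{\le q_0}$, where $q_0=1$ in (M1) and $q_0=5$ otherwise. We assume:
\begin{itemize}
\item[(A1)] $\log\|F_q\|^2=-(B+o(1))q^\alpha$ as $q\to\infty$, where $B>0$ and $\alpha>1$.
\item[(A2)] The seed is generic: it lies outside the proper algebraic subset of Lemma~\ref{lem:seed}.
\end{itemize}
The Gaussian envelope is the case $\alpha=2$. Constants $C$ and $o(1)$ terms may depend on $F$, $\sigma$ and the model. Constants never depend on $n$ or on the band index.

The signal is determined only up to a global symmetry in $\SO(2)$, $\SO(3)$ or $\mathsf O(3)$, respectively. We measure errors after applying to the whole estimate the one symmetry that best matches its seed to $F_{\le q_0}$.

\subsection{Frequency marching by posterior regression}

\subsubsection{Preliminary estimates}

The \emph{top mode} of band $q$ is $u_q(\theta)=e^{-iq\theta}F_q$ in (M1). In (M2) and (M3) it is
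\begin{equation}
\label{eq:top}
u_q(g)=\frac1{2\pi}\int_0^{2\pi}F_{q,1}\big(g(\cos\varphi,\sin\varphi,0)^\top\big)e^{iq\varphi}\,d\varphi,
\end{equation}
where $F_{q,1}$ is the first of the $R$ components. Extremal modes of this kind are also used in~\cite{MoM}. In each model, $u_q(g)$ is a complex linear form in the noiseless observation $A_q(g)F_q$, with coefficient vector of norm at most $\sqrt{2q+1}$.

\begin{lemma}[The seed]
\label{lem:seed}
For every seed outside a proper algebraic subset:
\begin{itemize}
\item[(a)] The entries of $g$ are polynomials in $u_1(g),\ldots,u_{q_0}(g)$ and their conjugates.
\item[(b)] Least-squares matching of a fixed finite set of moments of $Y_{\le q_0}$ estimates the seed with error $O_{\mathbb P}(n^{-1/2})$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:seed}. The seed is the only part of the signal for which a nonlinear problem is solved, and the size of that problem is fixed.

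\subsubsection{Expansion of the likelihood in one band}

Let $x_{<q}(g)=(A_k(g)F_k)_{k<q}$. The posterior mean of the forward operator, given the lower bands $y$ of one observation, is
\begin{equation}
\label{eq:M}
M_q(y;F_{<q})=\frac{\int_G A_q(g)\,e^{-\|y-x_{<q}(g)\|^2/2\sigma^2}\,dg}{\int_G e^{-\|y-x_{<q}(g)\|^2/2\sigma^2}\,dg}.
\end{equation}
Put $M_q=M_q(Y_{<q};F_{<q})$. To first order in $F_q$, the conditional log-likelihood of band $q$ is a constant plus $\langle Y_q,M_qF_q\rangle/\sigma^2$. This is the expansion of~\cite{KBB}. We pair it with the exact identity $\E[Y_q\mid Y_{<q}]=M_qF_q$, which makes band $q$ a linear regression on $M_q$. The Gram matrix of this regression and its least eigenvalue are
\begin{equation}
\label{eq:Gamma}
\Gamma_q=\E\,M_q^\top M_q\preceq I,\qquad \gamma_q=\lambda_{\min}(\Gamma_q).
\end{equation}
They depend only on $F_{<q}$. Known rotations would correspond to $\Gamma_q=I$.

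\begin{lemma}[Decay of the posterior Gram matrix]
\label{lem:gamma}
Under (A2), $\gamma_q\ge e^{-Cq\log q}$ for all $q>q_0$.
\end{lemma}

The proof is in Appendix~\ref{app:gamma}. Since $q\log q=o(q^\alpha)$, the information about the rotation decays much more slowly than the signal. All of our upper bounds rest on this gap.

\subsubsection{The algorithm}

Algorithm~\ref{alg:sweep} performs the regression band by band, using the estimated lower bands in~\eqref{eq:M}. The same observations serve at every step, and no band is revisited.

\begin{algorithm}[ht]
\caption{Frequency marching by posterior regression}
\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE Observations $\{Y_j\}_{j=1}^n$, noise level $\sigma$, last band $q$.
\STATE Compute $\wh F_{\le q_0}$ as in Lemma~\ref{lem:seed}(b).
\FOR{$k=q_0+1$ \TO $q$}
\STATE $\wh M_j\leftarrow M_k(Y_{j,<k};\wh F_{<k})$ for $j=1,\ldots,n$.
\STATE $\wh\Gamma_k\leftarrow\frac1n\sum_j\wh M_j^\top\wh M_j$ and $\wh F_k\leftarrow\wh\Gamma_k^{\dagger}\,\frac1n\sum_j\wh M_j^\top Y_{j,k}$.
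\ENDFOR
\RETURN $\wh F_{\le q}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Relation to the Procrustes update]
The average $\frac1n\sum_j\wh M_j^\top Y_{j,k}$ is the statistic used in~\cite{KBB}. There it supplies only a phase or a unitary factor, and the magnitudes come from the second moment. The normalization by $\wh\Gamma_k$ removes the need for that moment, which by Theorem~\ref{thm:moments} would double the B-factor. It also removes the requirement that $R$ grow with the bandlimit, and it accommodates the projection.
\end{remark}

\subsection{Optimality of the frequency marching estimator}

We compare the algorithm with an oracle who knows every band except the $q$-th. Let
\[
\Theta_q=\{F':\ F'_k=F_k\text{ for }k\ne q,\ \ \|F'_q\|\le\|F_q\|\}.
\]

\begin{thm}[One sweep is efficient and sufficient]
\label{thm:optimal}
Consider any of (M1)--(M3), with any $\sigma>0$, under (A1) and (A2). Let $q,n\to\infty$ with $\log n/(q\log q)\to\infty$. The following hold uniformly over the true signal $F'\in\Theta_q$.
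\begin{itemize}
\item[(a)] The total variation distance between the law of $\wh F_q$ and
\begin{equation}
\label{eq:gauss}
\cN\big(F'_q,\ \sigma^2\Gamma_q^{-1}/n\big)
\end{equation}
tends to zero.
\item[(b)] The Fisher information of one observation for band $q$, with all other bands known, lies between $(1-o(1))\Gamma_q/\sigma^2$ and $(1+o(1))\Gamma_q/\sigma^2$ in the semidefinite order.
\item[(c)] Suppose also that $\log n\le(2-\delta)Bq^\alpha$ for a fixed $\delta>0$. There is a Markov kernel, independent of $F'_q$, that maps one draw from~\eqref{eq:gauss} to a dataset whose law is within $o(1)$ in total variation of the law of $(Y_1,\ldots,Y_n)$.
\end{itemize}
\end{thm}

Parts (a) and (b) say that the sweep attains the oracle Cram\'er--Rao bound. Parts (a) and (c) say that the oracle's experiment is asymptotically equivalent, in the sense of Le Cam, to observing $\wh F_q$ alone. For any loss bounded by one, the risk of any procedure is then matched within $o(1)$ by a randomized function of $\wh F_q$. This includes the MLE, EM and Bayes estimators. The lower condition on $n$ is mild, because even with known rotations band $q$ is invisible until $\log n\approx Bq^\alpha$.

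The proof is in Appendix~\ref{app:optimal}. The noise in band $k$ is independent of the weights $\wh M_j$, so its contribution is conditionally Gaussian, despite the reuse of the data. Errors in lower bands reach band $k$ multiplied by about $\|F_k\|/\gamma_k$. These factors are summable by Lemma~\ref{lem:gamma}, and so the errors do not compound.

\subsection{Computational complexity analysis}

In the range of Theorem~\ref{thm:optimal} we have $q\le\log n$. With probability tending to one, every exponent in~\eqref{eq:M} is a polynomial of degree at most $2q$ in $g$, bounded by some $H=(\log n)^{O(1)}$. A Taylor polynomial of degree $O(H+\log n)$ approximates its exponential to relative accuracy $n^{-2}$. A product quadrature in Euler angles with $(\log n)^{O(1)}$ nodes integrates the result exactly. This gives each $\wh M_j$ to accuracy $1/n$, an error that is absorbed in~\eqref{eq:step} below. The sweep therefore costs $n(\log n)^{O(1)}$ arithmetic operations. The seed costs $O(n)$ operations and one polynomial least-squares problem of fixed size.

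\section{The resolution limit with unknown rotations}

\subsection{Sample complexity of one band}

Let $N_q$ be the least $n$ for which some estimator recovers $F'_q$ within $\|F_q\|/10$, with probability at least $0.9$, for every $F'\in\Theta_q$. Let $N_q^0$ be the same quantity when the rotations are revealed. Then $N_q^0=q^{O(1)}\|F_q\|^{-2}$.\footnote{Here $q^{O(1)}$ denotes a factor between $q^{-C}$ and $q^C$. For the upper bound, average $A_q(g_j)^\top Y_{j,q}$ and use~\eqref{eq:basic}. For the lower bound, the Kullback--Leibler divergence between $F'_q=F_q$ and $F'_q=-F_q$ is $2n\|F_q\|^2/\sigma^2$.} The second-order term of $\log N_q$ requires that consecutive top modes do not nearly vanish at the same rotation:
\begin{itemize}
\item[(A3)] $\min_{g}\max\{|u_q(g)|^2,|u_{q+1}(g)|^2\}\ge e^{-(B+o(1))q^\alpha}$.
\end{itemize}
In (M1) this follows from (A1).

\begin{thm}[The price of unknown rotations]
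\label{thm:price}
Consider any of (M1)--(M3), with any $\sigma>0$, under (A1) and (A2). For all large $q$,
\begin{equation}
\label{eq:Nq}
q^{-1}\le N_q\,\gamma_q\|F_q\|^2\le 2q^3,
\end{equation}
and Algorithm~\ref{alg:sweep} attains the upper bound without knowing the other bands. In particular, $\log N_q=(B+o(1))q^\alpha$. If (A3) also holds, then
\begin{equation}
\label{eq:price}
\log\frac{N_q}{N_q^0}=(\kappa+o(1))\,q(\log q)^{1-1/\alpha},\qquad \kappa=\alpha B^{1/\alpha}(\alpha-1)^{1/\alpha-1}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:price}. The constant arises as follows. A function of the rotation of frequency $q$ can be built from $q/a$ factors of frequency $a$. Estimating such a product without bias costs a variance factor $e^{Ba^\alpha}$ for each term, and a factor $(q/a)!$ from the Gaussian noise. The logarithm of the total is about $(q/a)(Ba^\alpha+\log q)$, whose minimum over $a$ is~\eqref{eq:price}. Over $\SO(3)$, the main step is a quantitative division lemma (Lemma~\ref{lem:division}). It shows that two consecutive top modes generate all the required functions at no extra leading cost.

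The standard statistical description of a molecule at high resolution, known as Wilson statistics, has Gaussian coefficients and a flat spectrum under the envelope~\cite{SS}. The next result, proved in Appendix~\ref{app:cor}, treats its analogue in our models.

\begin{cor}[Resolution attainable from $n$ observations]
\label{cor:resolution}
Let $e^{Bq^\alpha/2}F_q$, $q\ge1$, be independent standard Gaussian vectors in $V_q$, with $\alpha>1$. Then (A1)--(A3) hold almost surely. If $\alpha=2$, then almost surely~\eqref{eq:headline} holds, and the largest $q$ such that $N_k\le n$ for all $q_0<k\le q$ equals
\begin{equation}
\label{eq:resolution}
\sqrt{\frac{\log n}{B}}-(1+o(1))\sqrt{\frac{\log\log n}{2B}} .
\end{equation}
Algorithm~\ref{alg:sweep} recovers all bands up to a frequency of this form simultaneously, with relative errors tending to zero in probability. With known rotations, the limit is $\sqrt{(\log n)/B}+O(1)$.
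\end{cor}

\subsection{Moment-based methods and slower decay}

Let $F^0,F^1\in\Theta_q$ have $F^0_q=0$ and $F^1_q\in V_q^{\rm top}$ with $\|F^1_q\|=\|F_q\|$. Any method that resolves band $q$ must distinguish these two signals.

\begin{thm}[Bounded order and slow decay]
\label{thm:moments}
Consider any of (M1)--(M3), and suppose that the decay in (A1) holds with some $\alpha>0$.
\begin{itemize}
\item[(a)] Let $\alpha>1$ and fix $m\ge2$. Uniformly over all real polynomials $\psi$ of degree at most $m$ in finitely many coordinates of one observation,
\[
(\E_{F^1}\psi-\E_{F^0}\psi)^2\le\exp\Big(-\big(1+(m-1)^{1-\alpha}-o(1)\big)Bq^\alpha\Big)\Var_{F^0}\psi .
\]
\item[(b)] If $\alpha\le1$, then $\log N_q\ge(2-o(1))Bq^\alpha$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:moments}. Take $\alpha=2$ and $\log n\le(\frac m{m-1}-\delta)Bq^2$. By (a), every linear combination of empirical moments of order at most $m$ has means under $F^0$ and $F^1$ that differ by $o(1)$ standard errors. In this sense, which covers every weighting of the moments, the bispectrum reaches at most a fraction $\sqrt{2/3}$ of the frequency~\eqref{eq:resolution}. There is no conflict with the efficiency theorem of~\cite{GMoM}, where the dimension is fixed and $\sigma\to\infty$. Part (b) applies to all estimators, and shows that the condition $\alpha>1$ in Theorem~\ref{thm:price} is sharp.

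\section{Discussion and outlook}
\label{sec:discussion}

\subsection{Likelihood marching and the bispectrum}

At a fixed frequency and diverging noise, the posterior mean~\eqref{eq:M} is dominated by its lowest-order Taylor terms, and likelihood marching behaves like bispectrum inversion~\cite{KBB}. At a fixed noise level and diverging frequency, our proof for the Gaussian envelope uses terms of order about $q\sqrt{B/\log q}$. The posterior integral sums all these orders without forming a moment tensor. This is why one sweep can be both nearly linear in cost and optimal.

\subsection{Implications for cryo-EM}

By~\eqref{eq:headline}, the apparent B-factor $q^{-2}\log N_q$ of an optimal method is $B+(2+o(1))\sqrt{B\log q}/q$. Orientational uncertainty therefore forces no constant addition to $B$. The statement is asymptotic. It does not exclude a substantial contribution over a finite range of frequencies, such as that discussed in~\cite{Henderson}. We have not quantified where the asymptotic regime begins, and we report no numerical experiments.

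The model assumes uniform orientations and known Gaussian noise. It omits translations, heterogeneity and transfer functions that vary between images. It also treats the shells as free parameters, with both known and unknown rotations, and so excludes extrapolation by analytic continuation from an exact support constraint. Unknown viewing distributions, and a law that is uniform in $q$ and $\sigma$, are natural next questions.

\appendix

\section{Proof of Lemma~\ref{lem:seed}}
\label{app:seed}

We first set up notation for all the appendices. Let $\cP_k$ be the space of complex polynomials of degree at most $k$ in the entries of $g\in G$. It is spanned by the matrix coefficients of the irreducible representations of degree at most $k$. The coordinates of $A_q(g)\Delta$ lie in $\cP_q$. If $\Delta\in V_q^{\rm top}$, they are orthogonal to $\cP_{q-1}$. Norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to functions on $G$.

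Let $\zeta(\theta)=e^{-i\theta}$ on $\SO(2)$ and $\zeta(g)=g(e_1+ie_2)/\sqrt2$ on $\SO(3)$. Let $\cQ_N\subset\cP_N$ be the space of homogeneous polynomials of degree $N$ in $\zeta(g)$.

On $\SO(3)$, the vector $\zeta$ ranges over the unit vectors of $\CC^3$ with $\zeta^\top\zeta=0$. Evaluation of harmonic polynomials at $\zeta$ is therefore an isomorphism $\cH_N\otimes\CC\to\cQ_N$. Since $g(\cos\varphi,\sin\varphi,0)^\top=(e^{-i\varphi}\zeta+e^{i\varphi}\bar\zeta)/\sqrt2$, the top mode $u_q$ is $2^{-q/2}$ times the image of the degree-$q$ part of $F_{q,1}$. In particular $u_q\in\cQ_q$. With $t(g,h)=\zeta(h)^*\zeta(g)$,
\begin{equation}
\label{eq:kernel}
f(g)=(2N+1)\int f(h)\,t(g,h)^N\,dh,\qquad f\in\cQ_N .
\end{equation}
Indeed, the Hermitian kernel $t^N$ has range in the irreducible space $\cQ_N$, commutes with left translations, and has trace one.

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
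In (M1) it suffices that $F_1\ne0$. Then $\zeta=u_1/F_1$, and the second moment gives $|F_1|$. We now treat (M2) and (M3).

(a) Give $u_k$ weight $k$, and consider the condition
\begin{equation}
\label{eq:span}
\text{the monomials in $u_1,\ldots,u_5$ of weight $N$ span $\cQ_N$, for $N=35,36$.}
\end{equation}
Put $z_\pm=\pm\zeta_1+i\zeta_2$ and $z_0=\zeta_3$. Then $z_+z_-=z_0^2$, so $\cQ_N$ is spanned by the $z_\pm^jz_0^{N-j}$. The algebra generated by $(z_0,z_+^2,z_+^3,z_-^4,z_-^5)$ contains $z_\pm^j$ for all $j\ge12$. For $j<12$ and $N\ge35$ it also contains $z_\pm^jz_0^{N-j}=z_\pm^{j+12}z_\mp^{12}z_0^{N-j-24}$. Hence~\eqref{eq:span} holds at one point of $\cQ_1\times\cdots\times\cQ_5$. A product of two minors that witnesses this is a nonzero complex polynomial, so it does not vanish identically on the real form $\cH_1\times\cdots\times\cH_5$. Thus~\eqref{eq:span} holds generically.

Now $\zeta_i=\zeta_i(\zeta^*\zeta)^{35}$ is a sum of products $f_1\bar f_2$ with $f_1\in\cQ_{36}$ and $f_2\in\cQ_{35}$. The entries of $g$ are polynomials in $\zeta$ and $\bar\zeta$, which proves (a).

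(b) Let $x(g)$ be the noiseless observation of a seed $F$ satisfying~\eqref{eq:span} and $u_1\ne0$. Suppose that $x'(g)$, from an arbitrary seed $F'$, has the same law. We show that $F'$ is in the orbit of $F$.

The two laws have the same support, so $x'(g)=x(Tg)$ for a rotation $Tg$, which is unique by (a). Let $N\in\{35,36\}$ and write $f\in\cQ_N$ as $p(u)$ with $p$ of weight $N$. Then $f\circ T=p(u')\in\cQ_N$, and $\|f\circ T\|_2=\|f\|_2$ because the laws agree. Thus $f\mapsto f\circ T$ is unitary on $\cQ_N$ and preserves the reproducing kernel in~\eqref{eq:kernel}. Using both values of $N$ gives $t(Tg,Th)=t(g,h)$. Hence $\zeta(Tg)=U\zeta(g)$ for a unitary matrix $U$.

The form $\zeta^\top U^\top U\zeta$ vanishes on the cone $\zeta^\top\zeta=0$, so $U^\top U$ is scalar. It follows that $U=e^{i\phi}O$ with $O\in\SO(3)$. Therefore $Tg=Ogr$, where $r$ is the rotation about $e_3$ that multiplies $e_1+ie_2$ by $e^{i\phi}$. Consequently $F'_k(gy)=F_k(Ogry)$ for all $g$ and all observed points $y$. In (M2), take $y=e_3$ to get $F'=F\circ O$. In (M3), $u_1=w^\top\zeta$ and $u_1'=w'^\top\zeta$ with real vectors $w\ne0$ and $w'=e^{i\phi}O^\top w$. So $e^{i\phi}=\pm1$, and $ry=\pm y$ on the equator. This gives $F'=F\circ(\pm O)$.

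The moments of $x(g)$ are polynomials in $F$ and determine its compactly supported law. By Hilbert's basis theorem, applied to their differences at $F$ and $F'$, finitely many of them already determine the law. Collect these and the second moments in a polynomial map $\mu$. It is proper, since the second moment has trace $\|F\|^2$.

Impose the further generic condition that $D\mu(F)$ has maximal rank. The fiber of $\mu$ through $F$ is its orbit, so by the constant rank theorem $\ker D\mu(F)$ is the tangent space of the orbit. Taylor expansion in the normal directions, invariance and properness now give, for some $c>0$ and all $F'$,
\[
\|\mu(F')-\mu(F)\|\ge c\min\{1,\operatorname{dist}(F',\operatorname{orbit}(F))\}.
\]
Averages of Hermite polynomials of the data give an unbiased estimate $\wh\mu=\mu(F)+O_{\mathbb P}(n^{-1/2})$. A minimizer $\wh F$ of $\|\mu(\cdot)-\wh\mu\|$ satisfies $\|\mu(\wh F)-\mu(F)\|\le2\|\wh\mu-\mu(F)\|$, and (b) follows.
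\end{proof}

\section{Proof of Lemma~\ref{lem:gamma}}
\label{app:gamma}

For $f:G\to\CC$, define
\[
\cost(f)=\inf\big\{(\E|\psi(Y_{<q})|^2)^{1/2}:\ \E[\psi(Y_{<q})\mid g]=f(g)\big\},\qquad
\Lambda_q=\sup_{0\ne f\in\cP_q}\frac{\cost(f)}{\|f\|_2}.
\]
The cost is subadditive and homogeneous. For an admissible $\psi$, we have $\|f\|_2^2=\E\big[\bar\psi\,\E[f\mid Y_{<q}]\big]$. By Cauchy--Schwarz, $\E|\E[f\mid Y_{<q}]|^2\ge\|f\|_2^2/\Lambda_q^2$ for $f\in\cP_q$. Summing over the coordinates of $A_q(g)\Delta$ and using~\eqref{eq:basic} gives
\begin{equation}
\label{eq:duality}
\gamma_q\ge\Lambda_q^{-2}.
\end{equation}
We bound $\Lambda_q$ with two lemmas.

\begin{lemma}
\label{lem:wick}
Let $f_i(g)=\lambda_i^\top x_{<q}(g)$ for complex vectors $\lambda_1,\ldots,\lambda_s$. Then
\[
\cost(f_1\cdots f_s)\le\sqrt{s!}\,\prod_{i=1}^s\big(\|f_i\|_\infty+\sigma\|\lambda_i\|\big).
\]
\end{lemma}

\begin{proof}
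Let $\psi(y)=\E\prod_i\lambda_i^\top(y+\sqrt{-1}\,\sigma Z')$, where $Z'$ is standard Gaussian. At $y=x_{<q}(g)+\sigma Z$,
\[
\psi=\sum_{J\subseteq\{1,\ldots,s\}}\sigma^{|J|}W_J\prod_{i\notin J}f_i(g),
\]
where $W_J$ is the Wick product of the $\lambda_i^\top Z$, $i\in J$. It has mean zero for $J\neq\emptyset$. Its second absolute moment is the permanent of the Gram matrix of these $\lambda_i$~\cite[Chapter~3]{Janson}, which is at most $|J|!\prod_{i\in J}\|\lambda_i\|^2$. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:monomials}
For $k\ge1$, every $f\in\cP_k$ is a combination of monomials in $(\zeta,\bar\zeta)$ of degree at most $k+1$, whose coefficients have absolute sum at most $C^k\|f\|_2$.
\end{lemma}

\begin{proof}
On $\SO(2)$ this is the Fourier expansion. On $\SO(3)$, the coefficients of $f$ in the Wigner functions have absolute sum at most $Ck^2\|f\|_2$. A Wigner function of degree $\ell$ equals $\langle a,g^{\otimes\ell}b\rangle$ for unit vectors $a,b$. It is thus a form of degree $\ell$ in $g$ whose coefficients have absolute sum at most $3^\ell$.

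The first two columns of $g$ are linear in $(\zeta,\bar\zeta)$. The third column $w$ is their cross product and so is quadratic. The matrix $ww^\top=I-\zeta\zeta^*-\bar\zeta\zeta^\top$ is also quadratic. In each monomial, group the entries of $w$ in pairs and substitute. At most one entry is unpaired, so the degree rises by at most one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Lemmas~\ref{lem:seed}(a) and~\ref{lem:monomials} give the following statement.
\begin{itemize}
\item[($*$)] Every $f\in\cP_k$, $k\ge1$, is a combination of products of at most $Ck$ factors from $\{u_i,\bar u_i: i\le q_0\}$, whose coefficients have absolute sum at most $C^k\|f\|_2$.
\end{itemize}
Taking $k=q$ and applying Lemma~\ref{lem:wick} gives $\Lambda_q\le e^{Cq\log q}$. Now use~\eqref{eq:duality}.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}

\begin{proof}
We use one fact about posteriors twice. If probability measures $\pi,\pi'$ on $G$ satisfy $d\pi'\propto e^{w}d\pi$, then
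\begin{equation}
\label{eq:tilt}
\|\E_{\pi'}A_k-\E_\pi A_k\|\le(k+1)\|w\|_\infty .
\end{equation}
To see this, differentiate along $d\pi_s\propto e^{sw}d\pi$. For unit vectors $a,b$, the derivative of $\E_{\pi_s}\langle a,A_kb\rangle$ is the covariance of $\langle a,A_kb\rangle$ and $w$.

\emph{Part (a).} A global symmetry of the signal amounts to a measure-preserving change of the variable $g$, the same in every band. For $-I$ in (M3), this change is right multiplication by the half turn about $e_3$. The sweep is therefore equivariant, and we may align the seed before running it. The vector $F'_q$ enters the bounds below only through $\|F'_q\|\le\|F_q\|$, so we write $F$ for the true signal. Put $D_k=\sqrt n\,\|\wh F_{\le k}-F_{\le k}\|$.

At step $k$, write $A_j=A_k(g_j)$ and $M_j=M_k(Y_{j,<k};F_{<k})$. Let $\mathcal F_k$ be generated by the rotations and the noise in bands below $k$. The $\wh M_j$ are $\mathcal F_k$-measurable. Hence $n^{-1/2}\sum_j\wh M_j^\top Z_{j,k}=\wh\Gamma_k^{1/2}\xi_k$ for a standard Gaussian vector $\xi_k$ independent of $\mathcal F_k$, on an enlarged probability space if necessary. When $\wh\Gamma_k$ is invertible,
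\begin{equation}
\label{eq:decomp}
\sqrt n(\wh F_k-F_k)=\sigma\wh\Gamma_k^{-1/2}\xi_k+r_k,\qquad
r_k=\wh\Gamma_k^{-1}\frac1{\sqrt n}\sum_j\wh M_j^\top(A_j-\wh M_j)F_k .
\end{equation}

Since $M_j=\E[A_j\mid Y_{j,<k}]$, we have $\E M_j^\top(A_j-M_j)=0$. By~\eqref{eq:basic} and a second moment bound in Frobenius norm, each of
\[
\frac1n\sum_j\|Z_{j,<k}\|,\qquad
\Big\|\frac1{\sqrt n}\sum_j(M_j^\top M_j-\Gamma_k)\Big\|,\qquad
\Big\|\frac1{\sqrt n}\sum_jM_j^\top(A_j-M_j)\Big\|,\qquad \|\xi_k\|
\]
has expectation at most $Ck^3$. Let $\Omega_K$ be the event that $D_{q_0}\le K$ and that all four are at most $Kk^5$ for every $q_0<k\le q$. By Markov's inequality and Lemma~\ref{lem:seed}(b), $\limsup\mathbb P(\Omega_K^c)\to0$ as $K\to\infty$. We work on $\Omega_K$ and let constants depend on $K$.

Suppose that $D_{k-1}\le\sqrt n$. Replacing $F_{<k}$ by $\wh F_{<k}$ moves $x_{<k}(g)$ by at most $kD_{k-1}/\sqrt n$. It changes the exponent in~\eqref{eq:M} by at most $Ck^2(1+\|Z_{j,<k}\|)D_{k-1}/\sqrt n$. By~\eqref{eq:tilt} and the definition of $\Omega_K$,
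\begin{equation}
\label{eq:step}
\frac1n\sum_j\|\wh M_j-M_j\|+\|\wh\Gamma_k-\Gamma_k\|+\Big\|\frac1n\sum_j\wh M_j^\top(A_j-\wh M_j)\Big\|\le\frac{k^C(1+D_{k-1})}{\sqrt n}.
\end{equation}
Suppose also that the right side is at most $\gamma_k/2$. Then $\wh\Gamma_k\succeq(\gamma_k/2)I$. With $b_k=k^C\|F_k\|/\gamma_k$, equation~\eqref{eq:decomp} gives
\begin{equation}
\label{eq:recursion}
\|r_k\|\le b_k(1+D_{k-1}),\qquad 1+D_k\le(1+b_k)(1+D_{k-1})+k^C\gamma_k^{-1/2}.
\end{equation}

By (A1) and Lemma~\ref{lem:gamma}, $\sum_kb_k<\infty$. Let $E_k$ solve the recursion for $1+D_k$ with equality, starting from $E_{q_0}=1+K$. This sequence is independent of $n$, and $E_k\le e^{Ck\log k}$ for $k>q_0$. Since $\log n/(q\log q)\to\infty$, for large $q$ the bound $1+D_{k-1}\le E_{k-1}$ implies both suppositions, for every $k\le q$. Induction therefore gives $1+D_k\le E_k$ throughout. For $q_0<k\le q$ we obtain
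\begin{equation}
\label{eq:remainders}
\|r_k\|\le e^{Ck\log k}\|F_k\|,\qquad \|\wh\Gamma_k-\Gamma_k\|\le e^{Ck\log k}/\sqrt n .
\end{equation}
In particular the $r_k$ are bounded, and by~\eqref{eq:decomp},
\begin{equation}
\label{eq:simultaneous}
\|\wh F_k-F_k\|\le k^C(n\gamma_k)^{-1/2},\qquad q_0<k\le q .
\end{equation}

The event that~\eqref{eq:remainders} holds at $k=q$ is $\mathcal F_q$-measurable and contains $\Omega_K$. On this event, the conditional law of $\wh F_q$ is $\cN(F_q+r_q/\sqrt n,\sigma^2\wh\Gamma_q^{-1}/n)$. Its Kullback--Leibler divergence from~\eqref{eq:gauss} is at most
\[
C\|r_q\|^2+Cd_q\gamma_q^{-2}\|\wh\Gamma_q-\Gamma_q\|^2\longrightarrow0 .
\]
Apply Pinsker's inequality, average over $\mathcal F_q$, and let $K\to\infty$.

\emph{Part (b).} Let $\wh A=\E[A_q\mid Y]$, conditioning on all bands. The score for band $q$, multiplied by $\sigma^2$, is
\[
\E[A_q^\top(Y_q-A_qF_q)\mid Y]
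=\sigma M_q^\top Z_q+(\wh A-M_q)^\top Y_q+\big(M_q^\top A_q(g)-\E[A_q^\top A_q\mid Y]\big)F_q .
\]
The first term has covariance $\sigma^2\Gamma_q$. The posterior given $Y$ is a tilt of the posterior given $Y_{<q}$, with
\[
\|w\|_\infty\le\sigma^{-2}\sum_{k\ge q}(k+1)\|F_k\|\big(\|Y_k\|+(k+1)\|F_k\|\big).
\]
By~\eqref{eq:tilt}, (A1) and $(\E\|Y_k\|^4)^{1/4}\le Ck$, the other two terms have $L^2$ norm at most $e^{-(B/2-o(1))q^\alpha}$. This is $o(\gamma_q^{1/2})$ by Lemma~\ref{lem:gamma}, which proves (b).

\emph{Part (c).} Let $x_{\ge q}(g)=(A_k(g)F'_k)_{k\ge q}$. Uniformly in $g$ and $F'$, its norm is at most some $\epsilon$ with $\epsilon^2\le e^{-(B-o(1))q^\alpha}$. Condition on $Y_{<q}$. Let $\bar x$ be the posterior mean of $x_{\ge q}(g)$, and put $v(g)=x_{\ge q}(g)-\bar x$. The $\chi^2$-divergence of the conditional law of $Y_{\ge q}$ from that of $\bar x+\sigma Z$ is
\[
\E\,e^{\langle v(g),v(g')\rangle/\sigma^2}-1\le16\epsilon^4/\sigma^4 ,
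\]
where $g,g'$ are independent posterior draws. Here we used $\E\langle v(g),v(g')\rangle=0$ and $e^z\le1+z+z^2$ for $|z|\le1$. Since $n\epsilon^4\to0$, the dataset is within $o(1)$ in total variation of the following model. The lower bands have their true law. Given them,
\begin{equation}
\label{eq:linear}
Y_{j,q}=M_jF'_q+\sigma Z_{j,q},
\end{equation}
and the higher bands are independent of band $q$, with a law that does not involve $F'_q$.

Let $\widetilde\Gamma=\frac1n\sum_jM_j^\top M_j$. Then $d_q\gamma_q^{-2}\|\widetilde\Gamma-\Gamma_q\|^2\to0$ in probability. Given the lower bands, with $\widetilde\Gamma$ invertible, the least-squares statistic of~\eqref{eq:linear} has law $\cN(F'_q,\sigma^2\widetilde\Gamma^{-1}/n)$. As in part (a), this law is within $o_{\mathbb P}(1)$ of~\eqref{eq:gauss} in total variation. The residuals are conditionally independent of that statistic, and their law does not involve $F'_q$.

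The kernel is now explicit. Given a draw $X$ from~\eqref{eq:gauss}, simulate the lower bands, the higher bands and the residuals. Then set $Y_{j,q}$ equal to $M_jX$ plus the $j$-th residual.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}
\label{app:price}

We need matching bounds on $\gamma_q$. The first lemma gives the upper bound and is used again in Appendix~\ref{app:moments}. Let $\rho_a=2(a+1)\|F_a\|$, and for $1\le m\le\infty$ put
\[
S_{q,m}=\sum_{s=1}^{m}\frac{1}{s!\,\sigma^{2s}}\sum_{a_1+\cdots+a_s\ge q}\rho_{a_1}^2\cdots\rho_{a_s}^2 .
\]

\begin{lemma}[Information bounds]
\label{lem:hermite}
Suppose that $\sum_a\rho_a^2<\infty$. Then $\gamma_q\le CS_{q,\infty}$. Let $P_0,P_1$ be the laws of one observation under the signals $F^0,F^1$ of Theorem~\ref{thm:moments}. For every real polynomial $\psi$ of degree at most $m$, where $m\ge2$,
\[
(\E_{F^1}\psi-\E_{F^0}\psi)^2\le C\rho_q^2S_{q,m-1}\Var_{F^0}\psi,
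\qquad\text{and}\qquad \chi^2(P_1\|P_0)\le C\rho_q^2S_{q,\infty}.
\]
\end{lemma}

\begin{proof}
Subtract its mean from the observation, and let $x(g)$ be the centered noiseless part. Its bands satisfy $\|x_a(g)\|\le\rho_a$ and have coordinates in $\cP_a$. Let $P_*$ be the law of $\sigma Z$. For real $f$, put
\[
L_f(y)=\int f(g)\exp\Big(\frac{\langle y,x(g)\rangle}{\sigma^2}-\frac{\|x(g)\|^2}{2\sigma^2}\Big)dg .
\]
The density of the observation with respect to $P_*$ is $L_1$. By Jensen's inequality, $L_1\ge c:=e^{-\|F\|^2/2\sigma^2}$. By the generating function of the Hermite polynomials, the component of $L_f$ of Hermite degree $s$ has squared $L^2(P_*)$ norm
\begin{equation}
\label{eq:chaos}
\frac1{s!\,\sigma^{2s}}\Big\|\int f(g)\,x(g)^{\otimes s}dg\Big\|^2 .
\end{equation}
For a difference of two such functions, the same formula holds with the difference of the tensors.

First use only the bands below $q$. Let $f$ be a coordinate of $A_q(g)\Delta$, where $\Delta\in V_q^{\rm top}$ is a unit vector. The block $(a_1,\ldots,a_s)$ of the tensor in~\eqref{eq:chaos} has norm at most $\|f\|_2\prod_i\rho_{a_i}$. It vanishes when $\sum_ia_i<q$, because $f\perp\cP_{q-1}$. Hence
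\[
\E\big(\E[f\mid Y_{<q}]\big)^2=\E_*\big[L_f^2/L_1\big]\le c^{-1}\|f\|_2^2\,S_{q,\infty}.
\]
Summing over the coordinates gives $\gamma_q\le\Delta^\top\Gamma_q\Delta\le S_{q,\infty}/c$.

Now use all bands. The laws $P_0,P_1$ have the same mean, and their densities $L^0,L^1$ are at least $c$. Their moment tensors differ only in blocks that contain the index $q$. Such a block is zero for $F^0$. It is also zero for $F^1$ unless the remaining $s-1$ indices sum to at least $q$. There are $s$ positions for the index $q$. So the projection of $L^1-L^0$ on Hermite degrees at most $m$ has squared norm at most $\rho_q^2S_{q,m-1}/\sigma^2$.

Pair this projection with $\psi-\E_{F^0}\psi$, whose squared $L^2(P_*)$ norm is at most $c^{-1}\Var_{F^0}\psi$. This proves the bound for $\psi$. Finally, $\chi^2(P_1\|P_0)\le c^{-1}\E_*(L^1-L^0)^2$.
\end{proof}

The lower bound on $\gamma_q$ uses division by two top modes.

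\begin{lemma}[Division]
\label{lem:division}
Let $u\in\cQ_a$ and $v\in\cQ_{a+1}$ satisfy $0<\eta\le\max\{|u|,|v|\}\le1$ on $G$. Let $N\ge3200(a+1)^2/\eta^2$. Every $f\in\cQ_N$ can be written as $f=uf_1+vf_2$, where $f_1\in\cQ_{N-a}$, $f_2\in\cQ_{N-a-1}$ and
\[
\|f_1\|_\infty+\|f_2\|_\infty\le16\|f\|_\infty/\eta .
\]
\end{lemma}

\begin{proof}
On $\SO(2)$, both $|u|$ and $|v|$ are constant, and we divide by the larger. On $\SO(3)$, write $t=t(g,h)$. We claim that
\begin{equation}
\label{eq:local}
|u(g)-t^au(h)|\le5a\sqrt{1-|t|}.
\end{equation}
Multiplying $h$ on the right by a rotation about $e_3$ changes neither $t^au(h)$ nor $|t|$. We may thus assume that $h^{-1}g$ is a rotation about an equatorial axis, through the angle $\beta\in[0,\pi]$ between $ge_3$ and $he_3$. Then $t=(1+\cos\beta)/2$. Bernstein's inequality for trigonometric polynomials gives $|u(g)-u(h)|\le a\beta\le\pi a\sqrt{1-t}$. Also $1-t^a\le a(1-t)$. This proves~\eqref{eq:local}, and the same bound holds for $v$ with $a+1$. The formula for $t$ also shows that $|t|$ is uniform on $[0,1]$ when $h$ is Haar distributed.

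Let $E=\{|u|\ge\eta\}$, so that $|v|\ge\eta$ on $E^c$. Define
\[
f_1(g)=(2N+1)\int_E\frac{f(h)}{u(h)}\,t^{N-a}\,dh,\qquad
f_2(g)=(2N+1)\int_{E^c}\frac{f(h)}{v(h)}\,t^{N-a-1}\,dh .
\]
These lie in the required spaces. Put $p=N-a-1\ge N/2$. Since $(2N+1)/(p+1)\le4$, each has supremum at most $4\|f\|_\infty/\eta$. By~\eqref{eq:kernel}, \eqref{eq:local} and Jensen's inequality,
\[
\|f-uf_1-vf_2\|_\infty\le\frac{5(a+1)}{\eta}\|f\|_\infty(2N+1)\int_0^1z^p\sqrt{1-z}\,dz
\le\frac{20(a+1)}{\eta\sqrt{p+2}}\|f\|_\infty\le\frac12\|f\|_\infty .
\]
The remainder lies in $\cQ_N$. Repeat the construction on it and sum the geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{The bounds~\eqref{eq:Nq}.} Put $n_*=(\gamma_q\|F_q\|^2)^{-1}$. By (A1) and Lemma~\ref{lem:gamma}, $\log n_*=(B+o(1))q^\alpha$. All parts of Theorem~\ref{thm:optimal} therefore apply when $n=q^{O(1)}n_*$. For $n=\lceil q^3n_*\rceil$, the Gaussian~\eqref{eq:gauss} has mean squared error at most $\sigma^2d_q/(n\gamma_q)=o(\|F_q\|^2)$. Part (a) gives the upper bound.

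For $n=\lfloor n_*/q\rfloor$, take $F'_q=\pm\|F_q\|\Delta$, where $\Delta$ is a unit eigenvector for $\gamma_q$. The two Gaussians~\eqref{eq:gauss} have Kullback--Leibler divergence at most $2/(q\sigma^2)$. By part (c), the two laws of the dataset are within $o(1)$ in total variation. The same is then true of smaller samples, so $N_q>n$.

It remains to prove, under (A3), that
\begin{equation}
\label{eq:sharp}
\log(1/\gamma_q)=(\kappa+o(1))\,q(\log q)^{1-1/\alpha}.
\end{equation}

\emph{Upper bound on $\gamma_q$.} For $z>0$,
\[
S_{q,\infty}\le\exp\Big(-zq+\sigma^{-2}\sum_a\rho_a^2e^{za}\Big).
\]
By (A1), as $z\to\infty$,
\[
\log\sum_a\rho_a^2e^{za}\le(1+o(1))\sup_{a>0}(za-Ba^\alpha)=(1+o(1))(\alpha-1)B\Big(\frac z{\alpha B}\Big)^{\alpha/(\alpha-1)}.
\]
Fix $\delta\in(0,1)$ and take $z=(1-\delta)\kappa(\log q)^{1-1/\alpha}$. The right side is $((1-\delta)^{\alpha/(\alpha-1)}+o(1))\log q$, so the sum is $o(q)$. Lemma~\ref{lem:hermite} gives $\log(1/\gamma_q)\ge zq-o(q)$. Let $\delta\to0$.

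\emph{Lower bound on $\gamma_q$.} Choose
\[
a=\Big\lfloor\Big(\frac{\log q}{(\alpha-1)B}\Big)^{1/\alpha}\Big\rfloor,\qquad s=\Big\lfloor\frac{q+1}a\Big\rfloor,\qquad \nu=\max\{\|u_a\|_\infty,\|u_{a+1}\|_\infty\}.
\]
Let $u=u_a/\nu$ and $v=u_{a+1}/\nu$. By (A1) and (A3), $\nu^2=e^{-(B+o(1))a^\alpha}$, and Lemma~\ref{lem:division} applies with $\eta=e^{-o(a^\alpha)}=q^{-o(1)}$. Its threshold is $k=\lceil3200(a+1)^2/\eta^2\rceil=q^{o(1)}$.

Let $f\in\cP_q$ with $\|f\|_2=1$. By Lemma~\ref{lem:monomials}, $f$ is a combination of products $p_1\bar p_2$ whose coefficients have absolute sum at most $C^q$. Here $p_1,p_2$ are monomials in $\zeta$, bounded by one, with degrees adding to at most $q+1$. Apply Lemma~\ref{lem:division} repeatedly to each, until all quotients have degree below $k$. Every division lowers a degree by at least $a$. This gives
\[
p_1\bar p_2=\sum_i\pi_ih_i,\qquad h_i\in\cP_{2k},\qquad \sum_i\|h_i\|_\infty\le(16/\eta)^s,
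\]
where each $\pi_i$ is a product of at most $s$ factors from $\{u,v,\bar u,\bar v\}$.

Expand each $h_i$ in the seed modes by ($*$), and apply Lemma~\ref{lem:wick}. This is allowed because $a+1<q$. With an integer constant $C$, we obtain
\[
\Lambda_q\le C^{q+k}\,(16/\eta)^s\sqrt{(s+Ck)!}\,\big(1+\sigma\sqrt{2a+3}/\nu\big)^s .
\]
Now $q+k=o(s\log q)$, $k=o(s)$ and $\log(16/\eta)=o(\log q)$. By~\eqref{eq:duality},
\[
\log(1/\gamma_q)\le2\log\Lambda_q\le(1+o(1))\frac qa\big(\log q+Ba^\alpha\big)=(\kappa+o(1))\,q(\log q)^{1-1/\alpha}.
\]
This proves~\eqref{eq:sharp}. Together with~\eqref{eq:Nq}, it gives~\eqref{eq:price}.
\end{proof}

\section{Proof of Corollary~\ref{cor:resolution}}
\label{app:cor}

\begin{proof}
Gaussian tail and small-ball bounds, with the Borel--Cantelli lemma, give $q^{-1}\le e^{Bq^\alpha/2}\|F_q\|\le Cq$ for all large $q$, almost surely. This proves (A1). The seed has a density, so (A2) holds.

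For (A3) on $\SO(3)$, put $\tilde u_q=e^{Bq^\alpha/2}u_q$. By rotational invariance, $\tilde u_q(g)$ is a circular complex Gaussian variable for each $g$. By the addition theorem, its variance is $(2q+1)\binom{2q}{q}4^{-q}\ge1$. Hence
\[
\mathbb P\big(|\tilde u_q(g)|\le2\eta,\ |\tilde u_{q+1}(g)|\le2\eta\big)\le16\eta^4 .
\]
By Bernstein's inequality, both functions are eventually $Cq^3$-Lipschitz. A net of $\SO(3)$ with mesh $\eta/(Cq^3)$ has $O(q^9\eta^{-3})$ points. For $\eta=q^{-11}$, the union bound over the net is $O(q^{-2})$. Thus, almost surely, $\max\{|\tilde u_q|,|\tilde u_{q+1}|\}\ge q^{-11}$ everywhere for all large $q$. This implies (A3).

Let $\alpha=2$, so that $\kappa=2\sqrt B$. Since $\log N_q^0=Bq^2+O(\log q)$, we obtain the claim for known rotations, and Theorem~\ref{thm:price} gives~\eqref{eq:headline}. Equivalently,
\[
\sqrt{(\log N_q)/B}=q+(1+o(1))\sqrt{(\log q)/B}.
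\]
Inverting this relation, with $\log q\sim\frac12\log\log n$, gives~\eqref{eq:resolution}.

Finally, fix $\delta>0$ and let $q$ be the integer part of~\eqref{eq:resolution} with $1+\delta$ in place of $1+o(1)$. By~\eqref{eq:sharp}, $\max_{q_0<k\le q}k^{C}/(n\gamma_k\|F_k\|^2)\to0$ for every $C$. Simultaneous recovery follows from~\eqref{eq:simultaneous} and Lemma~\ref{lem:seed}(b). Now let $\delta$ tend to zero sufficiently slowly.
\end{proof}

\section{Proof of Theorem~\ref{thm:moments}}
\label{app:moments}

\begin{proof}
Fix $0<B'<B$, so that $W=\sum_a\rho_a^2e^{B'a^\alpha}$ is finite. If every tuple in the definition of $S_{q,m}$ satisfies $\sum_ia_i^\alpha\ge\tau$, then $S_{q,m}\le e^{-B'\tau}e^{W/\sigma^2}$.

For $\alpha>1$ and $s\le m-1$, convexity gives $\sum_ia_i^\alpha\ge(m-1)^{1-\alpha}q^\alpha$. Hence $S_{q,m-1}\le Ce^{-B'(m-1)^{1-\alpha}q^\alpha}$. Also $\rho_q^2\le We^{-B'q^\alpha}$. Part (a) follows from Lemma~\ref{lem:hermite} on letting $B'\to B$.

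For $\alpha\le1$, subadditivity gives $\sum_ia_i^\alpha\ge q^\alpha$ for every $s$. Lemma~\ref{lem:hermite} then gives $\chi^2(P_1\|P_0)\le Ce^{-2B'q^\alpha}$. An estimator as in the definition of $N_q$ distinguishes $F^0$ from $F^1$ with both error probabilities at most $0.1$. By Pinsker's inequality, this requires $n\chi^2(P_1\|P_0)\ge1$. Part (b) follows on letting $B'\to B$.
\end{proof}

\end{document}
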